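# False discovery rate control for partitions, causal graphs and other partially ordered models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition or an equivalence class of causal graphs is not a list of separate claims, so its errors cannot be counted one hypothesis at a time. Taeb, Bühlmann and Chandrasekaran (2024) defined false discoveries for such models through a partial order, and left control of the false discovery rate (FDR) open. We give a procedure that controls it on every finite graded poset, in finite samples and under arbitrary dependence. Its multiplicity correction is a fractional covering number. For splitting $p$ populations into groups, this number is $p-1$, even though all pairs are tested. Our main results concern causal discovery. We prove a removal lemma: if all short d-connections of one sparse directed acyclic graph (DAG) are d-connections of another, then deleting a small fraction of its edges makes this true at every length. This gives FDR control over Markov equivalence classes without any faithfulness assumption, through a condition checkable in polynomial time. For every bounded-degree Gaussian DAG with small random weights, $O(\log p)$ samples recover all but a small fraction of the model. We show that the $\log p$ rate and an exponential dependence on the inverse FDR level are both necessary.

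## 1 Introduction to false discoveries in structured models

The outcome of a study is often a structure, such as a grouping of treatments or a network of causes. When the structure is large, a few mistakes are tolerable, provided that they form a small part of what is reported. For a list of rejected hypotheses, the FDR of Benjamini and Hochberg (1995) expresses this requirement.

Consider, however, a biologist who fits a causal graph to expression data. The graph asserts that certain genes are adjacent. It also asserts that dependence travels along certain routes, and which routes are open depends on several edges at once. A graph can have every adjacency right and still make many false assertions. The biologist needs an error rate for the graph as a whole, and one that remains valid when some effects are weak or cancel.

**Past work.** Taeb, Bühlmann and Chandrasekaran (2024), abbreviated TBC, order models by complexity and count as false the part of an estimate that it does not share with the truth. Their greedy procedures bound either the expected number of false discoveries, by stability selection, or the probability of making any, by a Bonferroni correction over covering pairs of the poset. They leave FDR control for future work. Díaz and Chandrasekaran (2024) treat the continuous problem of subspace selection.

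When models are sets and errors are counted element by element, FDR control follows from *self-consistency* (Blanchard and Roquain, 2008; Wang and Ramdas, 2022). This remains true for constrained sets and adaptively collected data (Xu, Wang and Ramdas, 2021). For general losses, validity can be reduced to one e-value inequality per possible truth (Grünwald, 2024; Xu et al., 2025). That reduction does not say how to choose the e-values for our problems, how to check exponentially many inequalities, or whether the result has power.

In causal discovery, Li and Wang (2009) control the FDR of adjacencies asymptotically. Strobl, Spirtes and Visweswaran (2019) derive edge p-values under conditions on type II errors. Uniform guarantees for equivalence classes assume strong faithfulness (Kalisch and Bühlmann, 2007) or a weakening of it (Spirtes and Zhang, 2014). Strong faithfulness typically fails in large graphs (Uhler et al., 2013).

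**Our contribution.**

(a) We extend self-consistency to finite graded posets and identify the multiplicity correction it needs (Section 3).

(b) We prove a removal lemma for inclusion of DAG models (Theorem 2). Exact inclusion has no local characterization (Kočka, Bouckaert and Studený, 2001), but we show that local conditions imply approximate inclusion. To our knowledge, the resulting Theorem 3 is the first finite-sample FDR guarantee for Markov equivalence classes that needs no form of faithfulness.

(c) We prove that the procedure has high power with $O(\log p)$ samples for generic sparse Gaussian models, and give lower bounds that apply to all procedures (Section 5).

**Formal problem setup.** We follow TBC. Models form a finite graded poset $(\mathcal L,\preceq)$ with a least element of rank zero. Write $|x|$ for the rank of $x$, and $K$ for the largest rank. A similarity function satisfies $0\le \mathrm{sim}(x,z)\le\min(|x|,|z|)$, with $\mathrm{sim}(x,z)=|x|$ exactly when $x\preceq z$. For partitions and graphs we use
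$$\mathrm{sim}(x,z)=\max\{|y|:y\preceq x,\ y\preceq z\}.\tag{1}$$
Set $\mathrm{FD}(x,z)=|x|-\mathrm{sim}(x,z)$ and $\mathrm{FDP}(x,z)=\mathrm{FD}(x,z)/\max(|x|,1)$. For an estimate $\hat x$ of the true model $x^*$, the false discovery rate and true positive rate are
$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}(\hat x,x^*)],\qquad \mathrm{TPR}=\mathbb E[\mathrm{sim}(\hat x,x^*)]/|x^*|,$$
the latter for $|x^*|\ge1$. We require $\mathrm{FDR}\le\delta$ whatever the truth, and want the TPR to be large. Three of TBC's examples have errors that are not counted element by element.

- *Multisample testing.* Models are partitions of $p$ populations into groups with equal distributions. Finer partitions are larger, and the rank is the number of blocks minus one.
- *Clustering.* Models are partitions of $p$ items. Coarser partitions are larger, and the rank is $p$ minus the number of blocks.
- *Causal discovery.* Models are Markov equivalence classes of DAGs on $[p]$. Here $G\preceq Z$ means that every d-separation of $Z$ holds in $G$. The rank is the number of edges (Chickering, 2002).

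## 2 Technical preliminaries

### 2.1 E-variables and self-consistency

An *e-variable* for a hypothesis is a nonnegative random variable with mean at most one when the hypothesis holds. If $P$ is a valid p-value, then $P^{-1/2}/2$ is an e-variable (Vovk and Wang, 2021). An *e-process* is a process whose value at every stopping time is an e-variable.

Given e-variables for $M$ hypotheses, a rejection set of size $r$ is self-consistent at level $\alpha$ if each member has e-value at least $M/(\alpha r)$. Such sets have FDR at most $\alpha$ under any dependence (Wang and Ramdas, 2022). Theorem 1 adapts their argument.

### 2.2 DAGs and Gaussian models

A *walk* may repeat vertices and cross edges in either direction. An interior position is a *collider* if both neighboring edges point into it. A walk with endpoints outside $S$ is *$S$-active* if its interior positions lying in $S$ are exactly its colliders.

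Distinct vertices $i,j\notin S$ are d-connected given $S$ if an $S$-active walk joins them. Otherwise the triple $(i,j,S)$ is d-separated. This is equivalent to the usual definition by paths (Shachter, 1998). In particular, every spanning subgraph $G'$ of $G$ satisfies $G'\preceq G$. A distribution is *Markov* to $Z$ if each d-separation of $Z$ is a conditional independence.

**Fact 1** (Verma and Pearl, 1988). *Fix a topological order $<$ of $Z$, let $S_j$ be the parent set of $j$ in $Z$, and put*
$$\mathcal B(Z)=\{(i,j,S_j): i<j,\ i\notin S_j\}.$$
*Then $G\preceq Z$ if and only if every triple in $\mathcal B(Z)$ is d-separated in $G$.*

After rescaling its variables, any nonsingular centered Gaussian DAG model has the form
$$X_j=\sum_{i\to j}w_{ij}X_i+\xi_j,\qquad \xi_j\ \text{i.i.d. } N(0,1).\tag{2}$$

**Fact 2** (Spirtes, Glymour and Scheines, 2000). *If $i,j$ are d-connected given $S$, then $\mathrm{Cov}(X_i,X_j\mid X_S)$ in (2) is not identically zero as a function of the weights.*

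**Fact 3** (Brudnyi and Ganzburg, 1973). *If $F$ is a nonzero polynomial of degree at most $k$ and $W$ is uniform on a cube $Q\subset\mathbb R^m$, then $\mathbb P(|F(W)|\le u\sup_Q|F|)\le4m\,u^{1/k}$.*

## 3 Self-consistent models: a general framework

A *candidate* is a model or a representative of one, such as a DAG in an equivalence class. A *test system* consists of:

- a finite family $\mathcal H$ of null hypotheses, with an e-variable $E_h$ for each $h\in\mathcal H$;
- for each model $z$, a set $N(z)\subseteq\mathcal H$ of hypotheses that hold whenever $z$ is the truth;
- for each candidate $x$, a set $A(x)\subseteq\mathcal H$ of hypotheses to be rejected before $x$ is reported.

> **Algorithm 1.** *Input:* a test system, a level $\alpha$ and a multiplicity $M$.
>
> 1. Call a candidate $x$ **self-consistent** if $|x|=0$, or if $E_h\ge M/(\alpha|x|)$ for every $h\in A(x)$.
> 2. Return any self-consistent candidate. The choice may depend on the data in any way.
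>
> The *maximal version* returns a self-consistent candidate of largest rank.

### 3.1 FDR control on an arbitrary poset

For a slack $\varepsilon\ge0$, define the *covering number*
$$m_\varepsilon(z)=\min\Big\{\sum_{h\in N(z)}a_h\ :\ a\ge0,\ \sum_{h\in N(z)\cap A(x)}a_h\ge \mathrm{FD}(x,z)-\varepsilon|x|\ \text{ for all candidates }x\Big\}.\tag{3}$$
The weights $a_h$ may depend on the unknown truth, because the algorithm never uses them. It needs only an upper bound on their sum. Proofs for this section are in Appendix A.1.

**Theorem 1.** *Under any dependence among the e-variables, Algorithm 1 satisfies*
$$\mathrm{FDR}\le\varepsilon+\alpha\,m_\varepsilon(x^*)/M.$$

Suppose the $E_h$ come from e-processes for a common filtration. Then the bound holds at every stopping time and under adaptive sampling, since the stopped values are e-variables. This step is due to Xu, Wang and Ramdas (2021).

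The covering number is the exact price of this rule.

**Proposition 1.** *Suppose $A(x)=\mathcal H\setminus N(x)$, and $x\preceq y$ if and only if $A(x)\subseteq A(y)$. Fix a truth $z$ and $M>0$. For all sufficiently small $\alpha$, there are e-variables for which the maximal version has $\mathrm{FDR}=\alpha\,m_0(z)/M$.*

Every finite graded poset has a test system of this kind. Take one hypothesis "$x^*\preceq h$" for each $h\in\mathcal L$. Placing weight $K$ on $h=z$ shows that $m_0(z)\le K$. This default needs one test per model, so the remaining task is to find small families of simple tests. Table 1 lists the outcome.

| Models | Null hypotheses | Multiplicity $M$ | Slack $\varepsilon$ |
|---|---|---|---|
| Sets of features, $\mathrm{sim}=\lvert x\cap z\rvert$ (known) | a feature is absent | number of features | $0$ |
| Lower semimodular lattices | $x^*\preceq h$, $h$ meet-irreducible | $K$ | $0$ |
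| Multisample testing | populations $i,j$ are equal | $p-1$ | $0$ |
| Clustering | items $i,j$ are in different blocks | $\binom p2$ | $0$ |
| DAGs of in-degree at most $d$ | $X_i\perp X_j\mid X_S$, $\lvert S\rvert\le d$ | $d(d+2)\binom p2$ | $d(d+1)/q$ |

*Table 1. Choices giving $\mathrm{FDR}\le\alpha+\varepsilon$. The first row covers variable selection and rankings. The integer $q$ sets the length of the walks tested in Section 4.*

### 3.2 Illustrative examples

A graded lattice is *lower semimodular* if $|x|+|y|\le|x\wedge y|+|x\vee y|$. An element other than the top is *meet-irreducible* if it is not the meet of two strictly larger elements.

**Proposition 2.** *On a lower semimodular lattice with similarity (1), let $\mathcal H$ be the meet-irreducible elements, $N(z)=\{h:z\preceq h\}$ and $A(x)=\mathcal H\setminus N(x)$. Then $m_0(z)=K-|z|$. Hence $M=K$ gives $\mathrm{FDR}\le\alpha(1-|x^*|/K)$.*

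**Example: multisample testing.** This poset is the dual of the partition lattice, so it is lower semimodular. Its meet-irreducible elements are the pairwise equality hypotheses. For each $r$, join $i$ and $j$ whenever $E_{ij}<(p-1)/(\alpha r)$. The maximal version returns the connected components for the largest $r$ that yields at least $r+1$ of them, or a single block if there is no such $r$.

**Example: clustering.** Represent a partition by a forest whose components are its blocks, and let $A(x)$ be the edges of the forest. Deleting the edges that cross blocks of $z$ leaves a partition below both $x$ and $z$. Unit weights are therefore feasible in (3), and single-edge forests show that they are necessary. Thus $m_0(z)=|N(z)|\le\binom p2$. Kruskal's algorithm computes the maximal version.

## 4 FDR control for causal graphs without faithfulness

Assume that the data are Markov to a DAG of in-degree at most a known $d$, where $1\le d\le p-1$. Candidates are DAGs with the same in-degree bound. Let $\mathcal H$ contain the hypotheses $X_i\perp X_j\mid X_S$ with $|S|\le d$, and let $N(Z)$ be those that are d-separated in $Z$.

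Rejecting every independence that a candidate denies would be valid but nearly powerless, because dependence typically decays exponentially along a walk. We ask only for
$$A_L(G)=\{(i,j,S)\in\mathcal H:\ \text{an $S$-active walk of length at most $L$ joins $i$ and $j$ in }G\}.$$
Short walks have been used for consistent recovery under faithfulness-type conditions (Anandkumar et al., 2012; Sondhi and Shojaie, 2019). Here we need them to certify a graph against every sparse truth.

**Theorem 2 (Removal lemma).** *Let $G$ and $Z$ be DAGs on $[p]$ of in-degree at most $d$. Let $q\ge1$ be an integer and $L\ge2(d+1)q$. One can delete at most*
$$d(d+2)\,|A_L(G)\cap\mathcal B(Z)|+\frac{d(d+1)}q\,|G|$$
*edges from $G$ so that the remaining graph $G'$ satisfies $G'\preceq Z$. In particular, this quantity bounds $\mathrm{FD}(G,Z)$.*

The proof, in Appendix A.2, shows that a long minimal violation of $G\preceq Z$ contains a long directed path whose last vertex is its earliest in the order of $Z$. When there are no short violations, two such paths can meet only if a parent set of $Z$ blocks one of them. A greedy packing then destroys all of them cheaply.

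For fixed $d\ge2$, the order $|G|/L$ of the second term cannot be improved (Appendix A.5).

**Theorem 3.** *Run Algorithm 1 with $A=A_L$ and*
$$\alpha=\delta/2,\qquad q=\lceil2d(d+1)/\delta\rceil,\qquad L=2(d+1)q,\qquad M=d(d+2)\tbinom p2.$$
*If the data are Markov to a DAG $Z$ of in-degree at most $d$, then the FDR with respect to $Z$ is at most $\delta$. Given the e-values, any candidate can be checked, and pruned to a self-consistent subgraph, in time $p^{d+O(1)}$.*

*Proof.* By Theorem 2, weight $d(d+2)$ on each element of $\mathcal B(Z)$ is feasible in (3) with $\varepsilon=\delta/2$. Theorem 1 gives the bound.

To compute $A_L(G)$, run a breadth-first search for each $(i,S)$, on states recording the current vertex and the direction of the last edge. While some triple fails its threshold, delete an edge of a walk witnessing it. This ends after at most $dp$ deletions. ∎

The candidate may come from any structure learning method run on the same data. The guarantee is that, after removing on average a $\delta$ fraction of the reported edges, every remaining d-connection is a d-connection of the truth.

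## 5 Sample complexity guarantees for Gaussian data

Throughout this section $\delta\le1/3$. Proofs are in Appendices A.3–A.5. We begin with multisample testing, where the small multiplicity removes a logarithm.

**Proposition 3.** *Let $X_i\sim N(\mu_i,1)$, $i\in[p]$, be independent. Suppose the means take $k\ge2$ distinct values, at least $\Delta$ apart. Use $E_{ij}=2^{-1/2}e^{(X_i-X_j)^2/8}$, $M=p-1$ and $\alpha=\delta$. If*
$$\Delta^2\ge32\log\frac{4p}{\delta^2(k-1)},$$
*then the maximal version has $\mathrm{TPR}\ge1-3\delta$.*

When $k$ is proportional to $p$, a constant separation suffices. A Bonferroni correction over pairs requires observed gaps of order $\sqrt{\log p}$.

For causal discovery, we observe $n$ independent copies of $X$ from (2), with true DAG $Z$ of in-degree at most $d$. For $h=(i,j,S)$, let $\rho_h$ be the true partial correlation and $P_h$ the p-value of its exact two-sided t-test. Set $E_h=P_h^{-1/2}/2$ and use the parameters of Theorem 3. Call a candidate $G$ *$\lambda$-visible* if $|\rho_h|\ge\lambda$ for all $h\in A_L(G)$, where $0<\lambda\le1$.

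**Theorem 4.** *There is a universal constant $C$ such that the following hold when $n\ge C\lambda^{-2}(d\log p+\log(1/\delta))$.*

*(a) If a subgraph $G$ of $Z$ is $\lambda$-visible, then the maximal version has $\mathrm{TPR}\ge(1-2\delta)|G|/|Z|$.*

*(b) If every DAG equivalent to $Z$ is $\lambda$-visible, then a version of Algorithm 1 running in time $p^{d+O(1)}$, given the e-values, returns the class of $Z$ with probability at least $1-2\delta$.*

In a large model with random weights, some edges are very weak and some effects nearly cancel. Nevertheless, most of the graph is visible at a level $\lambda$ that does not depend on $p$.

**Theorem 5.** *For all $d,D,\delta$ there is a constant $C(d,D,\delta)$ with the following property. Let $Z$ be any nonempty DAG on $[p]$ with in-degree at most $d$ and total degree at most $D$. Draw its weights independently and uniformly from $[-\frac1{2D},\frac1{2D}]$. If $n\ge C(d,D,\delta)\log p$, then the maximal version has $\mathrm{FDR}\le\delta$ for every value of the weights, and $\mathrm{TPR}\ge1-3\delta$ on average over the weights.*

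Every procedure needs the factor $\log p$, and a constant that grows exponentially in $1/\delta$.

**Theorem 6.** *Let $\delta\le1/24$. Consider any procedure that has $\mathrm{FDR}\le\delta$ for all centered Gaussian DAG models of in-degree at most two.*

*(a) Let $Z$ be a directed path with $k=\lfloor1/(12\delta)\rfloor$ edges, possibly with extra isolated vertices, and with weights in $[-\frac12,\frac12]$. If $\mathrm{TPR}\ge1-3\delta$ for this model, then $n\ge4^k/2$.*

*(b) Let $p$ be even, and draw the weights from any law on $[-\frac12,\frac12]$. If the average TPR is at least $1-3\delta$ whenever $Z$ is a perfect matching, then $n\ge2\log p-13$.*

For a path with all weights $1/2$ and $d=2$, Theorem 4 needs only $e^{O(1/\delta)}\log p$ samples (Appendix A.5). The exponent in (a) therefore has the right order.

## 6 Conclusion

A single threshold rule controls the FDR over partially ordered models, with the poset entering only through a covering number. For causal graphs, allowing a small proportion of errors makes short-range evidence sufficient. Faithfulness then affects power but plays no role in validity.

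The results have several limits.

- We treat finite posets only.
- The causal guarantee concerns d-connections. It does not certify individual causal effects, for which uniformly valid inference needs further assumptions (Robins et al., 2003).
- It requires an in-degree bound and valid conditional independence tests, which in turn need distributional assumptions for continuous data (Shah and Peters, 2020).
- Theorem 5 assumes small weights, and its constant is very large. It also uses the maximal version, which we do not know how to compute in polynomial time for DAGs.

## Appendix A Proofs

### A.1 Proofs of results in Section 3

**Proof of Theorem 1.** If (3) is infeasible there is nothing to prove. Otherwise let $a$ attain $m_\varepsilon(x^*)$. For a self-consistent $x$ with $|x|\ge1$, we have $\mathbf 1\{h\in A(x)\}\le\alpha|x|E_h/M$ for every $h$. Hence
$$\mathrm{FDP}(x,x^*)\le\varepsilon+\frac1{|x|}\sum_{h\in N(x^*)}a_h\mathbf 1\{h\in A(x)\}\le\varepsilon+\frac\alpha M\sum_{h\in N(x^*)}a_hE_h.$$
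The final bound does not depend on $x$, and it also holds when $|x|=0$. Take expectations. ∎

**Proof of Proposition 1.** If $\mathrm{FD}(x,z)>0$, then $x\not\preceq z$, so $A(x)$ meets $N(z)$. Thus (3) is feasible. By linear programming duality, there are $y_x\ge0$, supported where $\mathrm{FD}(x,z)>0$, with
$$\sum_{x:\,h\in A(x)}y_x\le1\quad(h\in N(z)),\qquad\sum_xy_x\mathrm{FD}(x,z)=m_0(z).$$

For small $\alpha$, the numbers $\alpha|x|y_x/M$ sum to at most one. Let $Y=x$ with these probabilities, and let $Y$ be the least element otherwise. Put $E_h=\mathbf 1\{h\in A(Y)\}M/(\alpha|Y|)$, with all $E_h=0$ when $|Y|=0$. Then $\mathbb E E_h\le1$ for $h\in N(z)$.

The model $Y$ is self-consistent. Any self-consistent $x$ of positive rank has $A(x)\subseteq A(Y)$, and so $x\preceq Y$. The maximal version therefore returns $Y$, and its FDR is $\sum_x\alpha y_x\mathrm{FD}(x,z)/M=\alpha\,m_0(z)/M$. ∎

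**Proof of Proposition 2.** Take a maximal chain $z=z_0\prec z_1\prec\dots\prec z_m$ ending at the top, so that $m=K-|z|$. Every element of a finite lattice is the meet of the meet-irreducible elements above it. We can therefore choose $h_k\in\mathcal H$ with $z_{k-1}\preceq h_k$ and $z_k\not\preceq h_k$. The $h_k$ are distinct, lie in $N(z)$, and satisfy $z_k\wedge h_k=z_{k-1}$.

Fix $x$. Lower semimodularity, applied to $x\wedge z_k$ and $z_{k-1}$, gives
$$|x\wedge z_k|-|x\wedge z_{k-1}|\le|z_k|-|z_{k-1}|=1.$$
The left side is zero if $x\preceq h_k$. Summing over $k$,
$$\mathrm{FD}(x,z)=|x|-|x\wedge z|\le\#\{k:h_k\in A(x)\}.$$
Unit weights on the $h_k$ are thus feasible, and $m_0(z)\le K-|z|$. The constraint for $x=z_m$ gives the reverse inequality. ∎

### A.2 Proof of Theorem 2

Vertices are compared in the topological order of $Z$, and $S_j$ is the parent set of $j$ in $Z$. All edges, paths and walks are taken in $G$ or its subgraphs.

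To *cut* a vertex is to delete its incoming edges, of which there are at most $d$. A walk without colliders has the form $u\leftarrow\cdots\leftarrow t\to\cdots\to v$, where either side may be empty.

**Step 1: remove short violations.** For every $(i,j,S_j)\in A_L(G)\cap\mathcal B(Z)$, cut $i$, $j$ and all of $S_j$. This deletes at most $d(d+2)$ edges per triple.

No $S_j$-active walk between $i$ and $j$ survives. Such a walk could have no collider, since $S_j$ has no incoming edges. It would therefore contain an edge into $i$ or into $j$, and there is none.

Deleting edges creates no new active walks. So the resulting graph $G_1$, and each of its subgraphs, has the following property:

$(*)$ If $i<j$ and $i\notin S_j$, then no $S_j$-active walk of length at most $L$ joins $j$ to $i$.

**Step 2: remove long record paths.** Call a directed path a *record path* if its last vertex is smaller than all its other vertices. Every final segment of a record path is a record path.

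While the current graph has a record path with exactly $q$ edges, select one whose last vertex $j$ is as large as possible, and cut $j$ and all of $S_j$. Each selection deletes at most $d(d+1)$ edges. The last vertices of successive selected paths strictly decrease.

We claim that the selected paths are vertex-disjoint. Suppose that $P'$, ending at $j'$, is selected before $P$, ending at $j<j'$, and that they share a vertex $v$. Then $v\ge j'>j$. Let $i$ be the first vertex after $v$ on $P$ with $i<j'$. The edge of $P$ entering $i$ survived the cutting of $S_{j'}$, so $i\notin S_{j'}$.

Walk from $j'$ backward along $P'$ to $v$, and then forward along $P$ to $i$. This walk lies in $G_1$, has no collider, and has length at most $2q\le L$. All its vertices other than $i$ are at least $j'$, and hence lie outside $S_{j'}$. It is therefore $S_{j'}$-active, contradicting $(*)$.

So at most $|G|/q$ paths are selected, and at most $d(d+1)|G|/q$ edges are deleted. In the resulting graph $G'$, every record path has fewer than $q$ edges.

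**Step 3: no violation remains.** Suppose $G'\not\preceq Z$. By Fact 1, for some $j$ there is an $S_j$-active walk in $G'$ from $j$ to the set $I=\{i:i<j\}\setminus S_j$. Take a shortest one.

No interior vertex lies in $I\cup\{j\}$, since otherwise we could truncate the walk. Every interior non-collider is therefore larger than $j$. Also, no vertex of $S_j$ occurs twice. Otherwise we could remove the part between the two occurrences, and the remaining occurrence would still be a collider.

The colliders thus divide the walk into at most $d+1$ collider-free segments. Each segment has endpoints at most $j$ and interior vertices larger than $j$. It consists of at most two directed paths, each ending at an endpoint of the segment.

Removing the first edge of such a directed path leaves a record path or a single vertex. Each directed path therefore has at most $q$ edges. The whole walk has length at most $2(d+1)q\le L$, contradicting $(*)$.

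Hence $G'\preceq Z$. Since also $G'\preceq G$, definition (1) gives $\mathrm{FD}(G,Z)\le|G|-|G'|$. ∎

### A.3 Proofs of Proposition 3 and Theorem 4

**Lemma 1.** *Suppose the maximal version has $\mathrm{FDR}\le\delta$, and that with probability at least $1-\delta$ some candidate of rank at least $r$ is self-consistent. Then $\mathbb E[\mathrm{sim}(\hat x,x^*)]\ge(1-2\delta)r$.*

*Proof.* Let $\mathcal E$ be that event. Then $\mathrm{sim}(\hat x,x^*)=|\hat x|(1-\mathrm{FDP})\ge r(\mathbf 1_{\mathcal E}-\mathrm{FDP})$. Take expectations. ∎

**Proof of Proposition 3.** Under equality of means, $X_i-X_j\sim N(0,2)$, so $\mathbb E E_{ij}=1$. Proposition 2 gives $\mathrm{FDR}\le\delta$.

Call $i$ *stray* if $|X_i-\mu_i|>\Delta/4$, and let $V$ count the strays. Then $\mathbb EV\le2pe^{-\Delta^2/32}\le\delta^2(k-1)/2$. By Markov's inequality, $2V\le\delta(k-1)$ with probability at least $1-\delta$.

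At least $k-V$ true groups have a member that is not stray. Between each two consecutive such groups, choose an open interval of length $\Delta/2$ whose points are more than $\Delta/4$ from every mean. At most $V$ of these intervals contain an observation.

Splitting the observations at the empty intervals gives a partition of rank $r\ge k-1-2V\ge(1-\delta)(k-1)$. Every separated pair has
$$E_{ij}\ge2^{-1/2}e^{\Delta^2/32}\ge\frac{p-1}{\delta r},$$
so the partition is self-consistent. Lemma 1 gives $\mathrm{TPR}\ge(1-2\delta)(1-\delta)\ge1-3\delta$. ∎

**Proof of Theorem 4.** For $h=(i,j,S)$ put $m=n-|S|-1$, which is at least $n/2$ for large $C$. The t-statistic of $X_j$ in the regression of $X_i$ on $(X_j,X_S)$ has the law of $\sqrt m\,T$, where
$$T=\frac{\zeta+\theta\chi_{m+1}}{\chi_m},\qquad\theta=\frac{\rho_h}{\sqrt{1-\rho_h^2}}.$$
Here $\zeta$ is standard normal, $\chi_m$ and $\chi_{m+1}$ are chi variables, and all three are independent.

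Suppose $|\rho_h|\ge\lambda$. Standard tail bounds give a universal $c>0$ such that, outside an event of probability $4e^{-cm\lambda^2}$,
$$|\zeta|\le\lambda\sqrt m/4,\qquad\chi_{m+1}\ge\sqrt m/2,\qquad\chi_m\le2\sqrt m.$$
These imply $|T|\ge\lambda/8$. Under the null, and for small enough $c$,
$$\mathbb P(|T|\ge\lambda/8)\le\mathbb P(\chi_m<\sqrt m/2)+\mathbb P(|\zeta|\ge\lambda\sqrt m/16)\le4e^{-cm\lambda^2}.$$
Thus $|T|\ge\lambda/8$ implies $E_h\ge e^{cm\lambda^2/2}/4$.

Put $t=p^{d+4}/\delta$, so that $t\ge M/\alpha$. Since $|\mathcal H|\le p^{d+2}$, a union bound shows that for large $C$, with probability at least $1-\delta$,
$$E_h\ge t\quad\text{for every $h$ with }|\rho_h|\ge\lambda.\tag{4}$$
On this event every $\lambda$-visible candidate is self-consistent. Lemma 1 proves (a).

For (b), we use the adjacency and orientation argument of Ramsey, Spirtes and Zhang (2006). By Markov's inequality, with probability at least $1-\delta$ every $h\in N(Z)$ has $E_h<t$. Assume this and (4).

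Then $i,j$ are adjacent in $Z$ exactly when $E_{(i,j,S)}\ge t$ for all $S$. For nonadjacent $i,j$, choose $S$ with $E_{(i,j,S)}<t$. No two-edge walk between them is $S$-active, so a common neighbor is a collider exactly when it lies outside $S$.

This determines the equivalence class of $Z$ (Verma and Pearl, 1990). The algorithm of Dor and Tarsi (1992) finds a member in polynomial time. That member has in-degree at most $d$, because equivalent DAGs are linked by covered edge reversals (Chickering, 1995), each of which swaps two in-degrees. It is $\lambda$-visible, and hence self-consistent.

On any data for which these steps fail to produce a self-consistent candidate, return the empty graph. ∎

### A.4 Proof of Theorem 5

Call a vertex $i$ *$\lambda$-bad* if $|\rho_{(i,j,S)}|<\lambda$ for some $(i,j,S)\in A_L(Z)$.

**Lemma 2.** *In the setting of Theorem 5, for each $\eta>0$ there is $\lambda=\lambda(d,D,L,\eta)>0$ such that each vertex is $\lambda$-bad with probability at most $\eta$.*

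*Proof.* Write (2) as $X=BX+\xi$. The absolute row and column sums of $B$ are at most $1/2$, so $\|B\|\le1/2$. The precision matrix $\Omega=(I-B)^\top(I-B)$ therefore has spectrum in $[1/4,9/4]$. Let $\Sigma=\Omega^{-1}$.

Fix $i$. With $U=[p]\setminus S$, put
$$c_{j,S}=\mathrm{Cov}(X_i,X_j\mid X_S)=\big((\Omega_{UU})^{-1}\big)_{ij}.$$
Conditional variances are at most $4$, so $|\rho_{(i,j,S)}|\ge|c_{j,S}|/4$. Let $V_R$ be the set of vertices within distance $R$ of $i$ in the skeleton of $Z$.

*Distant conditioning has little effect.* We have
$$(\Omega_{UU})^{-1}=\tfrac45\sum_{k\ge0}\big(I-\tfrac45\Omega_{UU}\big)^k,\qquad\big\|I-\tfrac45\Omega_{UU}\big\|\le\tfrac45.\tag{5}$$
The entry $\Omega_{uv}$ vanishes when $u,v$ are more than distance two apart. So the $(i,j)$ entry of the $k$th power depends on $S$ only through $S\cap V_{2k}$. Consequently,
$$S\cap V_{2R}=S'\cap V_{2R}\quad\Longrightarrow\quad|c_{j,S}-c_{j,S'}|\le8(4/5)^R.\tag{6}$$

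*A single covariance is rarely small.* Fix $(i,j,S)\in A_L(Z)$ and an $S$-active walk $W$ of length at most $L$ between $i$ and $j$. Let $J$ be the set of edges touching a vertex of $W$, so $|J|\le D(L+1)$. Condition on all weights outside $J$, and consider
$$F=\det\Sigma_{(i,S),(j,S)}=c_{j,S}\det\Sigma_{SS},\qquad(4/9)^d\le\det\Sigma_{SS}\le4^d.$$
The entries of $(I-B)^{-1}$ are sums over directed paths, and so are multilinear in the weights. Hence $F$ is a polynomial of degree at most $2(d+1)|J|$ in the weights of $J$.

Set to zero the weights in $J$ that are not on $W$. The graph traced by $W$ is then a separate component, and $c_{j,S}$ equals the corresponding conditional covariance in that component. By Fact 2, this rational function is nonzero somewhere on the weight cube.

Up to relabeling, there are finitely many possibilities for this component together with its endpoints and conditioning set. So the supremum of $|F|$ on the cube is at least a positive constant depending only on $d,D,L$, whatever the weights outside $J$. Fact 3 now gives
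$$\mathbb P(|c_{j,S}|\le u)\le\omega(u),\tag{7}$$
where $\omega$ depends only on $d,D,L$, and $\omega(u)\to0$ as $u\to0$.

*All conditioning sets at once.* Put $R_0=L$. For $k=0,\dots,d$, define $u_k$ and $R_{k+1}$ as follows.

The number of triples $(i,j,S)\in A_L(Z)$ with $S\subseteq V_{2R_k}$ is bounded in terms of $d,D,R_k$. By (7), we can choose $u_k>0$ such that all of them satisfy $|c_{j,S}|\ge2u_k$ with probability at least $1-\eta/(d+1)$. Then choose an integer $R_{k+1}>R_k$ with $8(4/5)^{R_{k+1}}\le u_k$. These choices depend only on $d,D,L,\eta$.

With probability at least $1-\eta$, all $d+1$ events hold. Assume so, and take any $(i,j,S)\in A_L(Z)$. Since $|S|\le d$, one of the $d+1$ shells $V_{2R_{k+1}}\setminus V_{2R_k}$ contains no element of $S$.

For that $k$, the set $S'=S\cap V_{2R_k}$ agrees with $S$ on $V_{2R_{k+1}}$. In particular it agrees with $S$ on $V_L$, so $(i,j,S')\in A_L(Z)$. By (6), $|c_{j,S}|\ge2u_k-u_k=u_k$. The lemma follows with $\lambda=\min(1,\min_ku_k/4)$. ∎

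**Proof of Theorem 5.** The FDR bound is Theorem 3. Apply Lemma 2 with $\eta=\delta/2$, and obtain $G$ from $Z$ by deleting every edge that touches a $\lambda$-bad vertex. Then $\mathbb E|G|\ge(1-\delta)|Z|$.

Each triple in $A_L(G)$ belongs to $A_L(Z)$ and has endpoints that are not bad. So $G$ is $\lambda$-visible. Apply Theorem 4(a) conditionally on the weights, and average to get $\mathrm{TPR}\ge(1-2\delta)(1-\delta)\ge1-3\delta$. ∎

### A.5 Proof of Theorem 6

**Part (a).** Let $Z$ be $0\to1\to\dots\to k$, with law $P$, and note that $k\ge2$. Isolated vertices play no role. We identify DAGs with their classes.

Unless $Z\preceq\hat x$, we have $\mathrm{sim}(\hat x,Z)\le k-1$. By the TPR assumption, this has probability at most $3k\delta$. If $Z\prec\hat x$ strictly, then $\mathrm{FDP}\ge1/(k+1)$, which has probability at most $(k+1)\delta$. Therefore
$$P^n(\hat x=Z)\ge1-(4k+1)\delta.$$

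Define a Gaussian law $Q$ by making $X_0$ and $X_k$ independent, with their original marginals, and keeping the conditional law of the other variables given $(X_0,X_k)$. By the Markov property of the chain, $Q$ is Markov to the DAG $Z'$ in which $0$ and $k$ are sources and each $j\in\{1,\dots,k-1\}$ has parents $j-1$ and $k$.

The triple $(0,k,\emptyset)$ is d-separated in $Z'$ but not in $Z$. So $\mathrm{FDP}(Z,Z')\ge1/k$, and FDR control under $Q$ gives $Q^n(\hat x=Z)\le k\delta$.

The total variation distance between $P^n$ and $Q^n$ is thus at least $1-(5k+1)\delta\ge1/2$. By Pinsker's inequality, $n\,\mathrm{KL}(P\|Q)\ge1/2$. The correlation $\varrho$ of $X_0$ and $X_k$ under $P$ satisfies $|\varrho|\le2^{-k}$, so
$$\mathrm{KL}(P\|Q)=-\tfrac12\log(1-\varrho^2)\le4^{-k}.$$
Hence $n\ge4^k/2$.

**Part (b).** This is a Fano-type argument. Draw the matching $Z$ uniformly. By Markov's inequality, with probability at least $1-8\delta\ge1/2$ we have both $\mathrm{FDP}\le1/2$ and $\mathrm{sim}(\hat x,Z)\ge p/4$.

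If $G\preceq G'$, then every adjacency of $G$ is an adjacency of $G'$. So with probability at least $1/2$ the following event $\mathcal E$ occurs: $\hat x$ has at most $p$ edges and shares at least $p/4$ adjacencies with $Z$.

Compare with the experiment in which the observations are $N(0,I)$, independently of $Z$. Any fixed set of $\lceil p/4\rceil$ pairs lies in a uniform perfect matching with probability at most $(2/p)^{p/4}$. In this experiment, $\mathcal E$ therefore has probability at most $2^p(2/p)^{p/4}$.

The divergence of the first experiment from the second is $\frac n2\mathbb E\sum w_{ij}^2\le np/16$. By data processing,
$$\frac{np}{16}\ge\frac12\Big(\frac p4\log\frac p2-p\log2\Big)-\log2,$$
which gives $n\ge2\log p-13$. ∎

**Sharpness of Theorem 2.** Take the graphs of part (a) with $k=L+1$, and order $Z'$ as $0,k,1,\dots,k-1$. The only triple of $\mathcal B(Z')$ that is d-connected in $Z$ is $(0,k,\emptyset)$, and its shortest walk has length $L+1$. So $A_L(Z)\cap\mathcal B(Z')$ is empty, while $\mathrm{FD}(Z,Z')\ge1=|Z|/(L+1)$.

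**The upper bound for paths.** For a directed path with all weights $1/2$, we have $\|B\|=1/2$, so (5) applies. The matrix $I-\frac45\Omega$ is entrywise nonnegative, with entry $2/5$ between neighbors.

If $(i,j,S)\in A_L(Z)$, then $|i-j|\le L$ and no element of $S$ lies between $i$ and $j$. Keeping a single term of (5) gives $\rho_{(i,j,S)}\ge\frac15(2/5)^L$. For $d=2$ we have $L=O(1/\delta)$, so Theorem 4(a) applies with $n=e^{O(1/\delta)}\log p$.
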